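\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\diag}{\operatorname{diag}}

\title{Matching Markov Modulated Poisson Processes by Transition Counts: When Three Moments Are Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bursty input to a queue can be described by a \textit{Markov modulated Poisson process} (MMPP) or by a \textit{Markovian transition counting process} (MTCP), which records every jump of a finite Markov chain. Asanjarani, Hautphenne and Nazarathy associated with each time-stationary slow MMPP an MTCP having the same first two moments of counts. Outside the Poisson case, their construction misses the third moment.

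We construct an MTCP that matches all time-stationary joint moments of counts up to order three in two cases: when the MMPP is slow and its phase process is reversible, and when the event rates are positive and an arbitrary phase process is slowed down sufficiently. In neither statement can three be replaced by four, and no bound on the ratios of exit rates to event rates suffices by itself. For MMPPs that are not slow, we show that two moments can always be matched under reversibility, but not in general. We also give explicit conditions under which an MMPP has the same law as an MTCP, and illustrate them on a queueing example.
\end{abstract}

\section{Introduction}

Arrivals to networks and service systems often alternate between busy and quiet spells. A standard model for this is the Markov modulated Poisson process (MMPP), whose event rate is $\lambda_i$ while a background continuous-time Markov chain (CTMC) is in phase $i$; see \cite{FM}. The Markovian transition counting process (MTCP) produces bursts by placing an event at each jump of a CTMC. Its inter-event times form an ordinary hidden Markov model with exponential observations, which is convenient for computation and estimation. It is therefore useful to know how much of an MMPP can be reproduced exactly by an MTCP. We study this question for time-stationary processes.

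Nazarathy and Weiss \cite{NW} showed that the mean and variance functions of any MTCP are those of an MMPP. A partial converse was found for two phases in \cite{AN16}, and for $p$ phases by Asanjarani, Hautphenne and Nazarathy \cite[Theorem 3.4]{AHN}. They call an MMPP \emph{slow} if each $\lambda_i$ exceeds the exit rate $S_i$ of its phase. For such an MMPP they build an MTCP with $2p$ phases and the same first two moments of counts. They also show that this MTCP has the wrong third moment unless the process is Poisson, and they ask what happens without slowness. Equality in law is known to fail in general: the inter-event time of an MTCP has a non-increasing hazard rate, whereas an MMPP due to Telek and Horv\'ath lacks this property, see \cite{AN22}. We know of no earlier result that locates the order at which matching breaks down.

Our main result, Theorem~\ref{thm:main}, raises the order from two to three, for joint moments of counts over arbitrary intervals. It applies to every slow MMPP with a reversible phase process. It also applies to every MMPP with positive event rates once its generator is multiplied by a small enough constant. The matching is exact, at the price of more phases than in \cite{AHN}. Proposition~\ref{prop:sharp} shows that the order three is optimal in both cases, and that the result cannot be extended to all slow MMPPs.

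We then turn to the question about non-slow MMPPs. Second-order matching holds at every speed for reversible phase processes, but fails for a fast three-phase cycle, however many phases the MTCP has. Moreover, the hypothesis $S_i<\lambda_i$ of \cite{AHN} cannot be relaxed to $S_i\le c\lambda_i$ for any $c>1$.

Several of our tools have precedents. Doubling the phases to remove self-transitions is taken from \cite{AN16,AHN}. Superposing two-state sources to fit a covariance is familiar from \cite{AnN98}. We use Bernstein's example of three pairwise independent signs to build uncorrelated noise with prescribed third moments; hidden Markov white noise with higher-order structure is discussed in \cite{RC}. Equivalent representations of two-phase processes are well understood \cite{AnN02,BHHT,HML}, and we claim no novelty for the two-phase cases of our results.

Section~\ref{sec:map} collects the moment formulas that we need. Section~\ref{sec:three} contains the main theorem and the examples that delimit it. Section~\ref{sec:fast} treats non-slow MMPPs, Section~\ref{sec:law} treats equality in law, and Section~\ref{sec:end} lists open problems. Two lemmas are proved in the Appendix. Vectors are bold; probability vectors are rows, and other vectors are columns.

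\section{Markovian Arrival Processes and Their Moments}\label{sec:map}

A Markovian arrival process (MAP) is specified by matrices $C$ and $D$, containing the rates of transitions without and with an event; see \cite[Chapter XI]{As}. Throughout, $D\ne0$, the generator $Q=C+D=(q_{ij})$ is finite and irreducible, and the phase process starts from its stationary distribution $\bpi$. We write $N(t)$ for the number of events in $[0,t]$, and put
\[
K=-C,\qquad S_i=\sum_{j\ne i}q_{ij}.
\]
An MMPP$_p$ has $p$ phases and $D=\Lambda=\diag(\bl)$. We call it \emph{reversible} if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$. In that case $Q$ and $K$ are self-adjoint for $\langle\mathbf x,\mathbf y\rangle=\sum_i\pi_ix_iy_i$. An MTCP has $K=\diag(S_i)$.

Any MAP with $p$ phases and diagonal $C$ has the law of an MTCP with at most $2p$ phases. If the diagonal of $D$ vanishes, there is nothing to prove. Otherwise attach a sign to the phase, and flip it at each event that leaves the phase unchanged. The enlarged chain is irreducible and its jumps are exactly the events. We refer to this as \emph{doubling}.

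The $k$-th factorial moment measure of a MAP has, at $k$ points with successive gaps $t_1,\dots,t_{k-1}$, the density
\begin{equation}\label{eq:u}
u_k(t_1,\dots,t_{k-1})=\bpi De^{Qt_1}D\cdots e^{Qt_{k-1}}D\one .
\end{equation}

\begin{definition}
Two MAPs are \textbf{$k$-equivalent} if they have the same $u_1,\dots,u_k$. Equivalently, all joint moments of total order at most $k$ of their counts in bounded intervals agree.
\end{definition}

The counting processes $\tilde N$ and $\bar N$ of $k$-equivalent MAPs satisfy
\begin{equation}\label{eq:weak}
\E[\tilde N^j(t)]=\E[\bar N^j(t)]\qquad\text{for all }t\ge0\text{ and }j=1,\dots,k,
\end{equation}
which is the property studied in \cite{AHN}. For $k=2$ the two notions coincide, because
$\E[N(t)(N(t)-1)]=2\int_0^t(t-s)u_2(s)\,ds$.

\begin{lemma}\label{lem:words}
\begin{enumerate}
\item[(i)] Let $F$ be a product of factors $K$, $D$, $Q$ and $e^{Qt}$, in which $K$ and $D$ occur at most $k$ times in total. Then $\bpi F\one$ is the same for $k$-equivalent MAPs.
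\item[(ii)] If two MAPs satisfy \eqref{eq:weak}, they have the same $\bpi K^j\one$ for $j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), substitute $K=D-Q$ and expand. Since $\bpi Q=\mathbf 0'$ and $Q\one=\mathbf 0$, each term is, up to sign, $0$, $1$, or a value of some $u_j$ with $j\le k$ or of one of its derivatives.

For (ii), use $\E[z^{N(t)}]=\bpi e^{(Q+(z-1)D)t}\one$. Its $j$-th derivative in $t$ at $0$ is $\bpi(Q+(z-1)D)^j\one$. This is a polynomial of degree at most $j$ in $z-1$, so it is determined by the first $j$ factorial moment functions. Now set $z=0$.
\end{proof}

\section{Matching MTCPs and MMPPs to Third Order}\label{sec:three}

It is convenient to work with intensities, and to allow their components to be negative.

\begin{definition}
A \textbf{signal} $g(t)$ is a real function of a stationary, irreducible, finite CTMC. Its \textbf{triple} $(m,r,\kappa)$ consists of $m=\E[g(0)]$ and, with $f=g-m$,
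\[
r(t)=\E[f(0)f(t)],\qquad \kappa(s,t)=\E[f(0)f(s)f(s+t)],\qquad s,t\ge0 .
\]
Its \textbf{margin} is the minimum, over the states, of the value of $g$ minus the exit rate.
\end{definition}

An MMPP is slow exactly when its intensity has positive margin. A sum of independent signals is a signal on the product chain, and both triples and margins add.

The next proposition restates the construction of \cite{AHN}, including its third-order error, in this language.

\begin{proposition}[\cite{AHN}]\label{prop:known}
An MMPP whose intensity has triple $(m,r,\kappa)$ satisfies
\[
u_1=m,\qquad u_2(t)=m^2+r(t),\qquad
u_3(s,t)=m^3+m\{r(s)+r(t)+r(s+t)\}+\kappa(s,t).
\]
If the margin is non-negative, the MAP with $\bar C=-\Lambda$ and $\bar D=\Lambda+Q$ has the law of an MTCP, and
\begin{equation}\label{eq:error}
\bar u_1=u_1,\qquad \bar u_2=u_2,\qquad \bar u_3(s,t)=u_3(s,t)+r'(s+t).
\end{equation}
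\end{proposition}

\begin{proof}
For an MMPP, \eqref{eq:u} gives the product moments of the intensity. Next, $\bpi\bar D=\bpi\Lambda$ and $\bar D\one=\bl$, so only the middle factor in $u_3$ changes. It adds $\bpi\Lambda e^{Qs}Qe^{Qt}\bl=r'(s+t)$. Doubling gives the MTCP.
\end{proof}

We cancel the error by applying this construction to a different intensity. Given an MMPP with triple $(m,r,\kappa)$, it suffices to find a signal with positive margin and triple
\begin{equation}\label{eq:target}
\big(m,\ r(t),\ \kappa(s,t)-r'(s+t)\big).
\end{equation}
We have two ways of doing so. The first adds rare, high bursts.

\begin{lemma}\label{lem:burst}
Let $\theta_1,\dots,\theta_n>0$ be distinct, let $e_i(t)=e^{-\theta_it}$, and let
\begin{equation}\label{eq:spec}
r(t)=\sum_i a_ie_i(t),\qquad \kappa(s,t)=\sum_{i,j}b_{ij}e_i(s)e_j(t),
\end{equation}
with $a_i>0$ and $b_{ij}$ real. Put $\eta_k=1-(1-\tau)^k$. For all small $\tau>0$ there is a signal with triple
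$\big(0,\ \eta_2r(t),\ \eta_3\kappa(s,t)-r'(s+t)\big)$, whose margin tends to $0$ as $\tau\to0$.
\end{lemma}

The second extracts a little uncorrelated noise from the intensity and changes the third moments of that noise.

\begin{lemma}\label{lem:noise}
Consider a non-constant signal with triple $(m,r,\kappa)$, smallest value $\lambda_{\min}>0$, and exit rates smaller than $\nu$. For all small $\delta>0$ there is a signal with triple
$\big(m,\ r(t),\ \kappa(s,t)-\delta r'(s+t)\big)$, values at least $\lambda_{\min}/2$, and exit rates at most $\nu$.
\end{lemma}

Both lemmas are proved in the Appendix. They yield our main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Every slow reversible MMPP is $3$-equivalent to an MTCP.
\item[(b)] Let $G$ be any irreducible generator and let $\bl$ have positive entries. There is $\varepsilon_0=\varepsilon_0(G,\bl)>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the MMPP with generator $\varepsilon G$ and event rates $\bl$ is $3$-equivalent to an MTCP.
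\end{enumerate}
In particular, in both cases $\E[\tilde N^k(t)]=\E[\bar N^k(t)]$ for $k=1,2,3$ and all $t\ge0$.
\end{theorem}

\begin{proof}
A Poisson process is an MTCP by doubling, so assume that $\bl$ is not constant.

(a) Write $\mathbf f=\bl-m\one$ as a sum of eigenvectors $\mathbf f_i$ of $Q$ with distinct eigenvalues $-\theta_i<0$. By reversibility,
\[
r(t)=\langle\mathbf f,e^{Qt}\mathbf f\rangle,\qquad
\kappa(s,t)=\langle e^{Qs}\mathbf f,\diag(\mathbf f)e^{Qt}\mathbf f\rangle .
\]
Thus \eqref{eq:spec} holds with $a_i=\langle\mathbf f_i,\mathbf f_i\rangle>0$. Let $g$ be the intensity. To $m+(1-\tau)(g-m)$ add an independent signal from Lemma~\ref{lem:burst}. The sum has triple \eqref{eq:target}. As $\tau\to0$, its margin tends to that of $g$, which is positive.

(b) Apply Lemma~\ref{lem:noise} to the signal given by $(G,\bl)$, with $\delta=\varepsilon$, and multiply the generator of the resulting signal by $\varepsilon$. Its triple becomes
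\[
\big(m,\ r(\varepsilon t),\ \kappa(\varepsilon s,\varepsilon t)-\varepsilon r'(\varepsilon(s+t))\big),
\]
which is \eqref{eq:target} for the MMPP with generator $\varepsilon G$. Its margin is at least $\lambda_{\min}/2-\varepsilon\nu$, which is positive for small $\varepsilon$.
\end{proof}

To see the limits of the theorem, consider first the MMPP$_3$ with
\begin{equation}\label{eq:cycle}
Q=\varepsilon\begin{pmatrix}-1&1&0\\0&-1&1\\1&0&-1\end{pmatrix},\qquad
\bl=\begin{pmatrix}1\\1\\2\end{pmatrix},\qquad
r(t)=\frac29\,e^{-3\varepsilon t/2}\cos\frac{\sqrt3\,\varepsilon t}{2}.
\end{equation}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, no MTCP matches the MMPP \eqref{eq:cycle} in the sense of \eqref{eq:weak} with $k=4$.
\item[(ii)] For every $c>0$, some reversible MMPP$_3$ with $S_i\le c\lambda_i$ for all $i$ is not $4$-equivalent to any MTCP.
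\item[(iii)] For every $c>0$, some MMPP$_4$ with $S_i\le c\lambda_i$ for all $i$ is not $3$-equivalent to any MTCP.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we give a quantity that is covered by Lemma~\ref{lem:words}, is non-negative for every MTCP, and is negative for the MMPP.

(i) Let $\varphi(x)=(x-1)(x-2)-\frac{3\varepsilon}2(x-\frac43)$. For an MTCP, $\bpi\varphi(K)^2\one=\sum_i\pi_i\varphi(S_i)^2\ge0$. For \eqref{eq:cycle},
\[
\varphi(K)\one=\frac\varepsilon2(1,-1,0)',\qquad \bpi\varphi(K)=\frac\varepsilon6(-1,1,0),
\]
so $\bpi\varphi(K)^2\one=-\varepsilon^2/6$.

For the other two parts put $\mathbf y=(K-I)^2\one$. In an MMPP, $y_i=(\lambda_i-1)^2-(Q\bl)_i$.

(ii) Let $\mathbf z=(QK^2-2KQK)\one$ and $F(t)=\bpi(K-I)^2e^{Qt}\mathbf z$. For an MTCP, $z_i=\sum_jq_{ij}(S_j-S_i)^2\ge0$, so $F(t)\ge0$. For a reversible MMPP,
\[
F(t)=\langle\mathbf y,e^{Qt}\mathbf z\rangle,\qquad
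z_i=\sum_jq_{ij}(\lambda_j-\lambda_i)^2+(Q^2\bl)_i .
\]
Put $q=c/2$ and $M=c/4$. Take the birth--death chain with
\[
\bl=(L,1,2)',\qquad q_{12}=cL,\qquad q_{21}=cM/L,\qquad q_{23}=q_{32}=q,
\]
and let $L\to\infty$. Eventually $S_i\le c\lambda_i$ for all $i$, and $\bpi$ is proportional to $(M/L^2,1,1)$.

The non-zero eigenvalues $\theta<\Theta$ of $-Q$ have sum $cL+O(1)$ and product $2qcL+O(1/L)$. Hence $\theta\to c$ and $\Theta\sim cL$. The eigenvector $\mathbf v$ for $\theta$ with $v_2=1$ tends to $(1,1,-1)'$, so $\langle\mathbf v,\mathbf v\rangle\to1$. Further,
\[
(\pi_iy_i)_{i=1,2,3}\to\tfrac12\big(M+cM,\ -q-cM,\ 1+q\big).
\]
Since $\langle\one,Q^2\bl\rangle=0$ and $\langle\mathbf v,Q^2\bl\rangle=\theta^2\langle\mathbf v,\bl\rangle=O(1)$, both $\langle\one,\mathbf z\rangle/L$ and $\langle\mathbf v,\mathbf z\rangle/L$ tend to $cM$. For fixed $t>0$, the contribution of $\Theta$ to $F(t)$ is bounded by $e^{-\Theta t}$ times a polynomial in $L$. Therefore
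\[
\frac{F(t)}L\to\frac{cM}2\Big\{(M-q)(1+e^{-ct})+(1+q)(1-e^{-ct})\Big\}.
\]
As $M<q$, this is negative for small $t>0$.

(iii) Every MTCP has $\bpi Ke^{Qt}\mathbf y\ge0$. Take the cycle with
\[
\bl=(L,1,2,\eta)',\qquad q_{12}=L/M,\quad q_{23}=c,\quad q_{34}=2c,\quad q_{41}=c\eta,
\]
where $M\ge1/c$ and $\eta>0$. Then $\bpi K=\bpi\Lambda$ is proportional to $(M,1/c,1/c,1/c)$. With $\mathbf v(t)=e^{Qt}\mathbf y$, we need
\begin{equation}\label{eq:neg}
Mv_1(t)+\{v_2(t)+v_3(t)+v_4(t)\}/c<0 .
\end{equation}
The left side is continuous in $\eta$, so it suffices to achieve this at $\eta=0$. There, $v_2,v_3,v_4$ do not depend on $L$ or $M$, and $v_2(0)=-c$. Fix $t>0$ with $v_2(t)<0$. Then fix $M$ so large that \eqref{eq:neg} holds with $v_2(t)$ in place of $v_1(t)$. Finally, since $y_1=O(L^2)$,
\[
v_1(t)=e^{-Lt/M}y_1+\int_0^t\frac LMe^{-Ls/M}v_2(t-s)\,ds\to v_2(t)\qquad(L\to\infty).\qedhere
\]
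\end{proof}

\begin{remark}
Slowness alone does not even guarantee \eqref{eq:weak} with $k=3$. Suppose it did. For a positive signal $g$ put $H_g(t)=\int_0^t\E[g(0)g(s)g(t)]\,ds\ge0$. The third factorial moment of $N(t)$ has second derivative $6\int_0^tu_3(s,t-s)\,ds$. So, by \eqref{eq:error}, if an MTCP matches the slow intensity $g$, its exit rates form a signal $g_1$ with covariance $r$ and $H_{g_1}(t)=H_g(t)-tr'(t)$. For $a>1$ the intensity $ag_1$ is slow, and we can repeat the step. After rescaling, this gives
\[
H_g(t)\ge(1+a^{-1}+\dots+a^{-n})\,tr'(t)\qquad\text{for all }n\ge 0\text{ and }a>1 .
\]
Hence $r'\le0$, which is false for the slow MMPP \eqref{eq:cycle} with $\varepsilon=1/2$.
\end{remark}

\section{Matching MTCPs and Non-Slow MMPPs}\label{sec:fast}

We now answer, for second-order equivalence, the question on non-slow MMPPs raised in \cite[Section 5]{AHN}.

\begin{theorem}\label{thm:fast}
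\begin{enumerate}
\item[(a)] Every reversible MMPP$_p$ is $2$-equivalent to an MTCP with at most $2p$ phases.
\item[(b)] Let the intensity given by $(G,\bl)$ have mean $m$ and covariance $r$, with $r(t_0)<0$ for some $t_0$. If
$\varepsilon>m(m^2+r(0))\,t_0/|r(t_0)|$, then the MMPP with generator $\varepsilon G$ and event rates $\bl$ is not $2$-equivalent to any MTCP. This applies to \eqref{eq:cycle} for large $\varepsilon$.
\item[(c)] For every $c>1$, some MMPP with $S_i=c\lambda_i$ for all $i$ is not $2$-equivalent to any MTCP.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The matrix $K_0=\bl\bpi\Lambda/m-Q$ is self-adjoint and positive definite, and $K_0\one=\bl$. Write $\one=\mathbf b_1+\dots+\mathbf b_n$, where $n\le p$ and the $\mathbf b_i$ are eigenvectors of $K_0$ with distinct eigenvalues $\mu_i>0$. Let $B$ have these columns, so that $\bl=B\bmu$. The numbers
\[
\alpha_i=\langle\bl,\mathbf b_i\rangle/m=\mu_i\langle\mathbf b_i,\mathbf b_i\rangle/m
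\]
are positive and sum to one. With $\bar Q=\bmu\bal-\diag(\bmu)$ we have $QB=B\bar Q$, and hence
\[
\bpi\Lambda e^{Qt}\bl=m\,\bal e^{\bar Qt}\bmu .
\]
The generator $\bar Q$ has stationary distribution $\bpi B$, and $\bpi B\bmu=m$. So the hyperexponential renewal process with $\bar C=-\diag(\bmu)$ and $\bar D=\bmu\bal$ has the same $u_1$ and $u_2$ as the MMPP. Now apply doubling.

(b) For an MTCP with rate $m$, the bound $(e^{Qt})_{ii}\ge e^{-S_it}$ and two uses of Jensen's inequality give
\[
u_2(t)\ge\sum_i\pi_iS_i^2e^{-S_it}\ge\Big(\sum_i\pi_iS_ie^{-S_it/2}\Big)^2
\ge m^2e^{-tu_2(0)/m}\ge m^2-mu_2(0)\,t .
\]
The MMPP has $u_2(t)=m^2+r(\varepsilon t)$, which violates this at $t=t_0/\varepsilon$.

(c) Suppose the assertion fails for some $c>1$. Take any MTCP, with generator $Q$ and $u_2(t)=m^2+r(t)$. The MMPP with generator $cQ$ and event rates $-q_{ii}$ has rate $m$ and $u_2(t)=m^2+r(ct)$. By our supposition it is $2$-equivalent to an MTCP. Start from an MTCP matching \eqref{eq:cycle} with $\varepsilon=1/2$, which exists by Proposition~\ref{prop:known}, and iterate. Then \eqref{eq:cycle} is matched for $\varepsilon=c^n/2$ and every $n$, contradicting (b).
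\end{proof}

\section{Matching the Whole Inter-Event Time Process}\label{sec:law}

Although four moments cannot always be matched, many MMPPs are MTCPs in law. Suppose that a real invertible matrix $B$ satisfies
\begin{equation}\label{eq:B}
B\one=\one,\qquad \bpi B>0,\qquad B^{-1}KB\text{ is diagonal},\qquad B^{-1}DB\ge0,
\end{equation}
with inequalities read entrywise. Then $B^{-1}QB$ is a generator. It is irreducible, since it has a positive stationary distribution and $0$ is a simple eigenvalue. The change of basis preserves the joint densities $\bpi e^{Ct_1}D\cdots e^{Ct_n}D\one$. After doubling we obtain an MTCP with the same law.

\begin{proposition}\label{prop:law}
An MMPP$_p$ with $p\ge2$ has the law of an MTCP with at most $2p$ phases in each of the following cases.
\begin{enumerate}
\item[(i)] $p=2$.
\item[(ii)] The MMPP is slow and $\Delta\,q_{\min}\ge30S^2$, where $\Delta=\min_{i\ne j}|\lambda_i-\lambda_j|$, $q_{\min}=\min_{i\ne j}q_{ij}$ and $S=\max_iS_i$.
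\item[(iii)] The matrix $(\bpi K^{i+j}\one)_{0\le i,j<p}$ is non-singular, and the MMPP is $2p$-equivalent to some MTCP.
\end{enumerate}
\end{proposition}

\begin{proof}
Apart from the trivial Poisson case in (i), we show that $K$ has distinct real eigenvalues $\mu_1,\dots,\mu_p$. We then take the columns $\mathbf b_i$ of $B$ to be the components of $\one$ in the eigenspaces of $K$, and check \eqref{eq:B}.

(i) Let $\lambda_1\ne\lambda_2$. The matrix $K$ is self-adjoint and $\one$ is not an eigenvector. So $\mu_1\ne\mu_2$, the vectors $\mathbf b_1,\mathbf b_2$ are non-zero and orthogonal, and $\bpi\mathbf b_i=\langle\mathbf b_i,\mathbf b_i\rangle>0$. Clearly $\langle\mathbf b_i,D\mathbf b_i\rangle\ge0$. Also
$\langle\mathbf b_1,D\mathbf b_2\rangle=\langle\mathbf b_1,Q\mathbf b_2\rangle=-\langle\mathbf b_1,Q\mathbf b_1\rangle\ge0$.

(ii) Here $\Delta\ge30S$. The Gershgorin discs of $K$ are disjoint, so the eigenvalues are real and simple, with $\mu_i\in[\lambda_i,\lambda_i+2S_i]$. The relation $KB=B\diag(\bmu)$ reads
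\begin{equation}\label{eq:eig}
(\lambda_i-\mu_j)B_{ij}=(QB)_{ij}.
\end{equation}
Let $x=\|B-I\|$, in the maximum absolute row sum norm. The rows of $B-I$ sum to zero and $\|Q\|=2S$. So \eqref{eq:eig} for $i\ne j$ gives $x\le4S(1+x)/(\Delta-2S)$, whence $x\le5S/\Delta\le1/6$. Thus $B$ is invertible, and $\bar Q=B^{-1}QB$ satisfies
\[
\|\bar Q-Q\|=\big\|B^{-1}\{Q(B-I)-(B-I)Q\}\big\|\le\frac{4Sx}{1-x}\le\frac{24S^2}\Delta<q_{\min}.
\]
All off-diagonal entries of $\bar Q$ are therefore positive, and so $\bpi B>0$. Equation \eqref{eq:eig} for $i=j$ gives $|\mu_i-\lambda_i-S_i|\le Sx/(1-x)\le6S^2/\Delta$. Hence
\[
(B^{-1}DB)_{ii}=\mu_i+\bar Q_{ii}\ge\lambda_i-30S^2/\Delta\ge\lambda_i-S_i>0 .
\]

(iii) Let $R$ be the exit rate of the stationary phase of the MTCP. By Lemma~\ref{lem:words}, $\E[R^j]=\bpi K^j\one$ for $j\le2p$. If $\varphi$ is the characteristic polynomial of $K$, then $\E[\varphi(R)^2]=0$, so every value of $R$ is an eigenvalue of $K$. Non-singularity forces $R$ to take at least $p$ values, and these are $\mu_1,\dots,\mu_p$.

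Let $\ell_i$ be the Lagrange polynomials of these points. Then $\mathbf b_i=\ell_i(K)\one$ and $\omega_i:=\bpi\mathbf b_i=\mathbb P(R=\mu_i)>0$. The matrix with rows $\bpi\ell_i(K)/\omega_i$ is the inverse of $B$. Thus $\omega_i(B^{-1}DB)_{ij}=\bpi\ell_i(K)D\ell_j(K)\one$. By Lemma~\ref{lem:words} this equals the same expression for the MTCP, which is non-negative.
\end{proof}

In particular, if the event rates are positive and distinct and all off-diagonal entries of $G$ are positive, then (ii) holds for $\varepsilon G$ below an explicit threshold.

As an illustration, take the input to the queue in \cite[Section 4]{AHN}, with $q_{12}=q_{21}=5$ and $\bl=(10,40)'$. The eigenvalues of $K$ are $30\mp5\sqrt{10}$, and
\[
B^{-1}DB=\frac12\begin{pmatrix}50-9\sqrt{10}&10-\sqrt{10}\\10+\sqrt{10}&50+9\sqrt{10}\end{pmatrix}.
\]
Doubling gives the four-phase MTCP with
\[
\bar D\approx\begin{pmatrix}0&10.7698&3.4189&0\\10.7698&0&0&3.4189\\6.5811&0&0&39.2302\\0&6.5811&39.2302&0\end{pmatrix}.
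\]
Table 1 of \cite{AHN} reports two approximations of this size. The second-order one has an inter-event squared coefficient of variation of $2.1250$ instead of $1.6923$. The numerically optimised one has a limiting index of dispersion of $2.7933$ instead of $2.8000$. The MTCP above has the law of the MMPP, so it reproduces both quantities, and the queue length distribution, without error.

\section{Conclusion and Open Problems}\label{sec:end}

For slow reversible MMPPs, and for sufficiently slowly modulated MMPPs with positive event rates, three is the largest order of equivalence with an MTCP that can be guaranteed. For the class of all slow MMPPs this order is two, and for the class of all MMPPs it is one.

Some questions remain. Can slowness be dropped from Theorem~\ref{thm:main}(a), as it can at second order? Is there a constant $c>0$ such that $S_i\le c\lambda_i$ guarantees the weaker property \eqref{eq:weak} with $k=3$? Finally, our third-order constructions use many phases, and it would be useful to know how few suffice.

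\section*{Appendix}

\textbf{Proof of Lemma~\ref{lem:burst}.}
We produce the terms $e_i(s)e_j(t)$ with $i\ne j$ by three-state signals, and everything else by two-state signals. All of these signals are independent.

\medskip\noindent\emph{Step 1: three-state signals.}
Put $x=\tau^2$. Fix $i\ne j$ and $y\in\{1/2,2\}$. Consider the cycle $0\to1\to2\to0$ with respective rates $x,v_1,v_2$, where
\[
x+v_1+v_2=\theta_i+\theta_j,\qquad x(v_1+v_2)+v_1v_2=\theta_i\theta_j .
\]
Since $\theta_i\ne\theta_j$, for small $x$ there is a positive solution with $(v_1,v_2)\to(\theta_i,\theta_j)$. The generator has eigenvalues exactly $0,-\theta_i,-\theta_j$. Give the states the values $0,1,y$ and subtract the mean, which is $O(x)$. Call the resulting vector $\mathbf f$. The covariance of this signal is a combination of $e_i$ and $e_j$. Its third moment function is a combination of the $e_a(s)e_b(t)$ with $a,b\in\{i,j\}$.

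After division by $x$, all the coefficients converge as $x\to0$. Indeed, the spectral projections are fixed polynomials in the generator, $\mathbf f\to(0,1,y)'$, and
\[
x^{-1}\bpi\diag(\mathbf f)\to\big(-1/\theta_i-y/\theta_j,\ 1/\theta_i,\ y/\theta_j\big).
\]
In the limit, state $0$ is absorbing and has value $0$. The transition function from $1$ to $2$ is $P_{12}=\theta_i(e_i-e_j)/d$, where $d=\theta_j-\theta_i$. So the third moment function divided by $x$ tends to
\[
\frac{e_i(s)}{\theta_i}\{e_i(t)+yP_{12}(t)\}
+\Big\{\frac{P_{12}(s)}{\theta_i}+\frac{ye_j(s)}{\theta_j}\Big\}y^2e_j(t).
\]
Here the coefficient of $e_i(s)e_j(t)$ is $y(y-1)/d$, and that of $e_j(s)e_i(t)$ is $0$.

For each unordered pair $\{i,j\}$, use both orders and both values of $y$. For these four signals, the coefficients of $\big(e_i(s)e_j(t),\,e_j(s)e_i(t)\big)$, divided by $x$, form four vectors with limits
\[
(2/d,\,0),\qquad(-1/(4d),\,0),\qquad(0,\,-2/d),\qquad(0,\,1/(4d)).
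\]
Write $3(b_{ij},b_{ji})$ as a combination of these limits with strictly positive weights. Keep the second and fourth weights fixed and adjust the other two. As $\eta_3/\tau\to3$, this expresses $(\eta_3/\tau)(b_{ij},b_{ji})$ as a combination of the four actual vectors, with weights that have positive limits. Multiply the signal having weight $w$ by $(w/\tau)^{1/3}$.

The sum of all these signals, over all pairs, has coefficient exactly $\eta_3b_{ij}$ on $e_i(s)e_j(t)$ for $i\ne j$. Its coefficients on $e_i(s)e_i(t)$ are $O(\tau)$, and its covariance coefficients are $O(\tau^{4/3})$. For each summand, the value and the exit rate in state $0$ tend to $0$. In the other states the values tend to $+\infty$ and the exit rates stay bounded. So every margin tends to $0$.

\medskip\noindent\emph{Step 2: two-state signals.}
Since $-r'(s+t)=\sum_i\theta_ia_ie_i(s)e_i(t)$, it remains to supply, for each $i$, a signal with triple $\big(0,\ A_ie_i(t),\ B_ie_i(s)e_i(t)\big)$, where
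\[
A_i=2a_i\tau+O(\tau^{4/3}),\qquad B_i=\theta_ia_i+O(\tau).
\]
For small $\tau$, choose $\alpha,\beta>0$ with $\alpha\beta=A_i$ and $\beta-\alpha=B_i/A_i$. Take the signal with values $-\alpha$ and $\beta$, and respective exit rates $\theta_i\alpha/(\alpha+\beta)$ and $\theta_i\beta/(\alpha+\beta)$. It is centred, with covariance $\alpha\beta e_i(t)$ and third moment function $\alpha\beta(\beta-\alpha)e_i(s)e_i(t)$, as required. As $\tau\to0$ we have $\beta\to\infty$ and $\alpha\to0$, so its margin tends to $0$. The number of summands does not depend on $\tau$, and the lemma follows.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Lemma~\ref{lem:noise}.}
Let the signal have generator $G$, stationary distribution $\bpi$ and values $\bl$. Put $\mathbf f=\bl-m\one$. A \emph{sign} is a uniform random variable on $\{-1,1\}$.

\medskip\noindent\emph{Step 1: passage to discrete time.}
The stochastic matrix $P=I+G/\nu$ is irreducible and has positive diagonal. Hence $T=P-\one\bpi$ has spectral radius below one. Let $(Z_k)$ be the stationary chain with transition matrix $P$.

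Any function of a stationary, irreducible, finite chain in discrete time becomes a signal with exit rates at most $\nu$ when it is run on an independent Poisson clock of rate $\nu$. Moments at lags $s,t$ are then averages of discrete moments over independent Poisson lags $j,l$ with means $\nu s,\nu t$. In this way $(\lambda_{Z_k})$ yields the given signal, and $-r'(s+t)$ is the average of
\[
h(j,l)=-\bpi\diag(\mathbf f)P^jGP^l\mathbf f=-\bpi\diag(\mathbf f)T^jGT^l\mathbf f,\qquad j,l\ge0 .
\]
It therefore suffices to construct a function of such a chain that is bounded below by $\lambda_{\min}/2$, has the first and second moments of $(\lambda_{Z_k})$, and has third moment at times $0,j,j+l$ larger by $\delta h(j,l)$.

\medskip\noindent\emph{Step 2: extracting uncorrelated noise.}
Choose phases $i,i'$ with $P_{ii'}>0$ and $\lambda_i\ne\lambda_{i'}$, and choose $n_0$ with $P^{n_0}>0$. Put $n=6n_0+4$ and $U=\{n_0+1,\dots,n-n_0-1\}$. Let $I_U$ be the $n\times n$ diagonal indicator matrix of $U$.

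Given $Z_0=a$ and $Z_n=b$, let $\mathbf V=(\lambda_{Z_1},\dots,\lambda_{Z_n})'$ have mean $\mathbf v_{ab}$ and covariance matrix $\Sigma_{ab}$. For $u\in U$ there are two paths from $a$ to $b$, both of positive probability, that differ only at time $u$. At times $u-1,u,u+1$ one of them visits $i,i,i'$ and the other visits $i,i',i'$. So the $u$-th unit vector lies in the range of $\Sigma_{ab}$. Consequently there is $\gamma>0$ such that $\Sigma_{ab}-\gamma I_U$ is positive semidefinite for all $a,b$.

Let $A$ take two distinct positive values, with $\E[A^3]=1$. Then $\beta=1-\E[A^2]>0$ by Jensen's inequality. Let $\mathbf s$ and $\mathbf s^*$ be vectors of independent signs, with $A,\mathbf s,\mathbf s^*,Z$ independent. Put $\rho=\sqrt{\beta\gamma}$ and
\[
\mathbf Y=\mathbf v_{ab}+A(\mathbf V-\mathbf v_{ab})+\sqrt\beta\,(\Sigma_{ab}-\gamma I_U)^{1/2}\,\mathbf s .
\]
Given $a$ and $b$, the vector $\mathbf Y+\rho I_U\mathbf s^*$ has mean $\mathbf v_{ab}$ and covariance
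\[
(1-\beta)\Sigma_{ab}+\beta(\Sigma_{ab}-\gamma I_U)+\beta\gamma I_U=\Sigma_{ab}.
\]
Its third central moments are those of $\mathbf V$, because $\E[A^3]=1$ and the other random terms are independent and symmetric. As the two values of $A$ approach $1$, both $\rho$ and $\mathbf Y-\mathbf V$ tend to zero uniformly. Fix $A$ so that every entry of $\mathbf Y$ is always at least $\lambda_{\min}/2+2\rho$.

Cut the integers into blocks of length $n$, with an independent uniform offset. In each block replace $\mathbf V$ by $\mathbf Y$, using fresh copies of $A$ and $\mathbf s$. Call the resulting sequence $(Y_k)$. Let $w_k$ indicate that the position of $k$ within its block belongs to $U$. The pair $(Y_k,w_k)$ is a function of a stationary finite chain, which records this position, the path of $Z$ over the block with both endpoints, and the current $A$ and $\mathbf s$. On its states of positive probability this chain is irreducible, since $P^n>0$.

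Let $(\zeta_k)$ be a bounded stationary sequence, independent of $(Y_k,w_k)$, that is centred and uncorrelated and has variance one. Consider
\begin{equation}\label{eq:new}
Y_k+\rho\,w_k\zeta_k .
\end{equation}
If the $\zeta_k$ are independent signs, \eqref{eq:new} has the same joint moments as $(\lambda_{Z_k})$ up to order three. To see this, condition on the offset and on $Z$ at all block endpoints. In both sequences the blocks are then independent, and their moments up to order three agree.

For general $\zeta$, expand a product of at most three terms of \eqref{eq:new}. Only the term containing three factors $\zeta$ can change its expectation. So the first two moments are unchanged, and the third increases by
\begin{equation}\label{eq:gain}
\rho^3\,W(j,l)\,\E[\zeta_0\zeta_j\zeta_{j+l}],\qquad W(j,l)=\E[w_0w_jw_{j+l}].
\end{equation}
The function $W$ has period $n$ in each variable, and $W\ge1-3(2n_0+1)/n>0$.

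\medskip\noindent\emph{Step 3: a phase-type expansion.}
Let $\chi(j,l)$ be $1$, $2$ or $6$ according as none, one or both of $j,l$ are zero. We claim that
\begin{equation}\label{eq:ph}
\frac{h(j,l)}{\chi(j,l)W(j,l)}=\sum_\alpha c_\alpha\,p_\alpha(j)\,\hat p_\alpha(l)
\end{equation}
for finitely many real $c_\alpha$ and discrete phase-type mass functions $p_\alpha,\hat p_\alpha$ on $\{0,1,\dots\}$.

Choose a multiple $n_1$ of $n$ such that all absolute row sums of $T^{n_1}$ are below one. Partition the non-negative integers into the cells $\{0\}$ and $\{e+n_1k:k\ge0\}$, for $1\le e\le n_1$. The denominator in \eqref{eq:ph} is constant on each product of two cells. So it suffices to expand each entry of $T^j$, restricted to one cell, in phase-type mass functions. For the cell $\{0\}$ this is trivial. On the other cells the entries are linear combinations of entries of $T^{n_1k}$.

Write $T^{n_1}=T_+-T_-$, with entrywise positive and negative parts, and put
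\[
R=\begin{pmatrix}T_+&T_-\\T_-&T_+\end{pmatrix}.
\]
This matrix is non-negative with row sums below one, and each entry of $T^{n_1k}$ is a difference of two entries of $R^k$. Unless it vanishes identically, $k\mapsto(R^k)_{ab}$ is proportional to the law of the number of steps of the chain $R$, started at $a$ and conditioned to be killed at $b$. That law is phase-type, and so is its image under $k\mapsto e+n_1k$. This proves \eqref{eq:ph}. The $c_\alpha$ are not all zero, because $r$ is not constant.

\medskip\noindent\emph{Step 4: noise with the required third moments.}
Form a stationary sequence $(\xi_k)$ by concatenating independent words. With probability $1/2$ a word is the single letter $0$. Otherwise it has type $\alpha$, with probability proportional to $|c_\alpha|$. For a word of type $\alpha$, draw independently $J\sim p_\alpha$, $L\sim\hat p_\alpha$ and two signs $\sigma_1,\sigma_2$. The word has positions $0,\dots,J+L$. Place the three \emph{tokens}
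\[
\sigma_1,\qquad\sigma_2,\qquad\operatorname{sgn}(c_\alpha)\,\sigma_1\sigma_2
\]
at positions $0$, $J$ and $J+L$. Each letter is the sum of the tokens at its position, so $|\xi_k|\le3$.

The sequence $\xi$ is a function of a finite chain. Its state consists of the last letter together with either the type, the signs and the phase of the gap being traversed, or the fact that the word has ended. On its reachable states the chain is irreducible, and the one-letter word makes it aperiodic.

Condition on the types and positions of all words and tokens. The tokens are centred and pairwise independent, so $\xi$ is centred and uncorrelated. A product of three tokens, with repetitions allowed, has mean zero unless they are the three different tokens of one word. In that case the product equals $\operatorname{sgn}(c_\alpha)$. If a word starts at $0$ and has gaps $j,l$, its tokens can be assigned to the factors of $\xi_0\xi_j\xi_{j+l}$ in $\chi(j,l)$ ways. The probability that such a word of type $\alpha$ starts at $0$ is $\gamma_1|c_\alpha|p_\alpha(j)\hat p_\alpha(l)$, for a constant $\gamma_1>0$. By \eqref{eq:ph},
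\[
\E[\xi_0\xi_j\xi_{j+l}]=\gamma_1\,h(j,l)/W(j,l).
\]

Finally, take fresh independent signs $(\sigma^*_k)$ and put
\[
\zeta_k=a\,\xi_k+\big(1-a^2\E[\xi_0^2]\big)^{1/2}\sigma^*_k,\qquad a=\rho^{-1}(\delta/\gamma_1)^{1/3}.
\]
For small $\delta$ this sequence is centred and uncorrelated, has variance one, and satisfies $|\zeta_k|\le2$. The increase \eqref{eq:gain} equals $\delta h(j,l)$, and \eqref{eq:new} is at least $\lambda_{\min}/2$. The chain behind $\zeta$ is irreducible and aperiodic, so its product with the independent chain of Step 2 is irreducible. Hence \eqref{eq:new} has all the properties required in Step 1.\hfill$\square$

\end{document}
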